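# The Exact Cost of Evaluating the Conditional Value at Risk of a Randomized Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds for the Conditional Value at Risk (CVaR) contain one of two empirical terms: the CVaR of the posterior-averaged loss, or the posterior average of the CVaR. When the posterior can only be sampled, both must be estimated. We determine how well this can be done with $B$ adaptively chosen loss evaluations on $n$ examples. For losses in $[0,1]$ and a fixed level $\alpha$, the two terms have the same minimax mean squared error to first order, namely
$$\frac{1-\alpha}{4\alpha\sqrt{2\pi e}}\cdot\frac{\ln\min\{n,B\}}{B}.$$
We reduce both problems to flipping coins of unknown bias. The constant comes from a stopping rule that abandons a coin once its lead falls below one standard deviation. As a by-product, we obtain the exact minimax constant for nested simulation of the CVaR of a bounded variable, with no regularity assumption.

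## 1 Introduction

A generalization bound certifies a predictor only once its value has been computed. In PAC-Bayesian learning the predictor is a distribution $\rho$ over hypotheses, and the bound involves its losses $\ell(h,x_i)$ on examples $x_1,\dots,x_n$. Integrals over $\rho$ rarely have a closed form, so one draws hypotheses and evaluates the loss. For the expected risk this is easy: $B$ evaluations, each on a fresh hypothesis and a random example, give mean squared error at most $1/(4B)$.

Mhammedi, Guedj and Williamson (2020) brought PAC-Bayesian analysis to CVaR, the mean of the worst $\alpha$-fraction of losses. Because CVaR is nonlinear, the average over $\rho$ can be taken inside or outside the empirical CVaR. They compare the two terms and prefer the first, which is smaller. We ask which of the two is cheaper to compute, and what exactly it costs.

The usual estimate evaluates each of $k$ sampled hypotheses on every example. Its worst-case error is of order $k^{-1/2}$, so it needs order $n^2$ evaluations to reach the statistical accuracy $n^{-1/2}$. We show that order $n\ln n$ is necessary and sufficient, and we find the leading constant.

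**Related Works.** Monte Carlo evaluation of PAC-Bayesian bounds goes back to Langford and Caruana (2001) and is now standard (Pérez-Ortiz et al., 2021). For the expected risk, Biggs (2022) pointed out the gain from drawing a new hypothesis for every example. Atbir et al. (2025) use both orders of averaging for a wider family of risk measures.

With unlimited examples, our problem is one of nested simulation (Gordy and Juneja, 2010). For Lipschitz functions of a conditional Bernoulli mean, Bujok et al. (2015) obtain mean squared error $O(\ln^2B/B)$ by multilevel Monte Carlo (Giles, 2008). They remove the logarithms for piecewise linear functions when the conditional mean has a bounded density; see Giles and Haji-Ali (2019) for CVaR. An empirical distribution has no density. The closest work we know is the preprint arXiv:2612.50848, which studies minimized convex penalties of a conditional mean and exhibits adaptive minimax costs of orders $d^{-2}$ and $d^{-2}\ln\ln(1/d)$ at accuracy $d$. These results concern orders of magnitude. Our subject is the exact constant and the effect of a finite sample.

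Lee and Valiant (2021) estimate the fraction of positively biased coins when the biases are separated by a gap. Abandoning coins early and reducing a lower bound to a single coin are ideas found in their work. Our estimator also draws on unbiased estimation under binomial stopping rules (Girshick et al., 1946) and on reverse-time martingales (Łatuszyński et al., 2011). That $\sqrt t$ is the critical boundary for a finite mean exit time is due to Breiman (1967) and Shepp (1967). Our Lemma 6 uses the self-similar supermartingale method of Davis (1976).

**Contributions.** Our main contribution is the *exact first-order minimax error* for both empirical terms, valid for every ratio of $n$ to $B$. The upper bound is attained by an explicit procedure, and the lower bound holds against all adaptive procedures. The two constants coincide, and we show that this coincidence fails for another coherent risk measure.

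**Outline.** Section 2 defines the model and Section 3 states the main theorem. Section 4 lists the steps of its proof. Section 5 treats unlimited examples, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries

Fix $\alpha\in(0,1)$. For a random variable $Z\in[0,1]$,
$$\mathrm C_\alpha[Z]:=\min_{\mu\in\mathbb R}\Big\{\mu+\frac{\mathrm E[Z-\mu]_+}{\alpha}\Big\}=\frac1\alpha\int_0^1\min\{\alpha,\mathrm P[Z>u]\}\,du. \tag{1}$$
We write $\widehat{\mathrm C}_\alpha$ for the same functional under the empirical distribution of $n$ points, and $\|\cdot\|_2$ for the root mean square. If the points are i.i.d. copies of $Z$, and $Z$ lies in an interval of length $w$, then (1) and Minkowski's inequality give
$$\|\widehat{\mathrm C}_\alpha[Z]-\mathrm C_\alpha[Z]\|_2\le w/(2\alpha\sqrt n). \tag{2}$$

**Evaluators.** An *instance* consists of a loss $\ell:\mathcal H\times\mathcal X\to[0,1]$, a distribution $\rho$ on $\mathcal H$, and points $x_1,\dots,x_n\in\mathcal X$. With $\ell(\rho,x):=\mathrm E_{h\sim\rho}[\ell(h,x)]$, its *inner* and *outer* terms are
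$$A^{\rm in}:=\widehat{\mathrm C}_\alpha[\ell(\rho,X)],\qquad A^{\rm out}:=\mathrm E_{h\sim\rho}\big[\widehat{\mathrm C}_\alpha[\ell(h,X)]\big].$$
Let $h_1,h_2,\dots$ be i.i.d. from $\rho$. An *evaluator* is a randomized procedure that adaptively queries pairs $(j,i)$, receives the values $\ell(h_j,x_i)$, and outputs a number. It has no other access to the instance. It has *budget* $B$ if its expected number of queries is at most $B$ on every instance. Let $\mathcal E^{\rm in}(n,B)$ and $\mathcal E^{\rm out}(n,B)$ be the infima, over such evaluators, of the worst-case mean squared errors for $A^{\rm in}$ and $A^{\rm out}$.

Throughout,
$$m:=\min\{n,B\},\qquad L:=\ln m,\qquad \kappa:=1/\sqrt{2\pi e}.$$
All statements are for sufficiently large $m$. Asymptotic notation refers to $m\to\infty$, uniformly over instances and over the ratio $n/B$. Constants $C$ may depend on $\alpha$ and on parameters declared fixed.

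## 3 The Minimax Cost of Evaluating CVaR

We now state our main result.

**Theorem 1.** *For every $\alpha\in(0,1)$, as $\min\{n,B\}\to\infty$,*
$$\mathcal E^{\rm in}(n,B)\ \sim\ \mathcal E^{\rm out}(n,B)\ \sim\ \frac{1-\alpha}{4\alpha\sqrt{2\pi e}}\cdot\frac{\ln\min\{n,B\}}{B}.$$
*The lower bounds already hold for losses in $\{0,1\}$.*

**Discussion of the bound.** The natural statistical scale of the squared error of an empirical CVaR is $1/(\alpha n)$. Bringing the evaluation error down to this scale takes
$$B/n\sim\tfrac14\kappa(1-\alpha)\ln n\approx0.06\,(1-\alpha)\ln n$$
evaluations per example. A bounded number of passes over the data, which suffices for the expected risk, does not suffice for CVaR. The logarithmic overhead stops growing once $B$ exceeds $n$.

The equality of the constants does not come from the two terms being close. Take $\mathcal H=\mathcal X=\{0,1\}$, $\ell(h,x)=\mathbb 1\{h=x\}$, $\alpha=1/2$, a uniform $\rho$ and a balanced sample. Then $A^{\rm in}=1/2$ and $A^{\rm out}=1$.

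With uniform data and prior $\rho$, the same example shows that Theorem 1 of Mhammedi et al. (2020) cannot hold as printed: its left side is $1$, while its right side tends to $1/2$. We do not use that theorem. The term $A^{\rm in}$ is the empirical counterpart of $\mathrm C_\alpha[\ell(\rho,X)]$, and $A^{\rm out}$ is that of $\mathrm E_{h\sim\rho}[\mathrm C_\alpha[\ell(h,X)]]$.

**A reduction to coins.** Both problems supply coins with i.i.d. unknown biases $p$, and each flip costs one query. Below, $U$ is uniform on $[0,1]$.

**(I)** In the inner problem, a coin is a uniform index $i$. A flip is $\mathbb 1\{\ell(h,x_i)>U\}$ with fresh $h$ and $U$. Then $p=\ell(\rho,x_i)$ and
$$\alpha A^{\rm in}=\min_\mu G(\mu),\qquad G(\mu):=\alpha\mu+\mathrm E[p-\mu]_+. \tag{3}$$
There are only $n$ coins, and we may flip all of them.

**(II)** In the outer problem, a coin is a fresh pair $(h,U)$. A flip is $\mathbb 1\{\ell(h,x_i)>U\}$ with a fresh uniform $i$. By (1),
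$$\alpha A^{\rm out}=\mathrm E\min\{\alpha,p\}=\alpha-\mathrm E[\alpha-p]_+. \tag{4}$$
Here $n$ queries reveal the bias of a coin exactly.

We will estimate $\mathrm E[p-\mu]_+$ with mean squared error about
$$\kappa\cdot\mu(1-\mu)\cdot\beta(1-\beta)\cdot L/B,$$
where $\beta$ is the smaller of the masses on the two sides of $\mu$. In the inner problem the worst case is $\mu=1/2$ and $\beta=\min\{\alpha,1-\alpha\}$. In the outer problem it is $\mu=\alpha$ and $\beta=1/2$. The expression is symmetric in $\mu$ and $\beta$, which explains the common constant.

## 4 Proof Sketch for Theorem 1

Subsections 4.1 and 4.2 give the upper bound, and Subsection 4.3 gives the lower bound. Every statement is proved in Appendix A.

### 4.1 An Auxiliary Stopping Rule

Fix $\eta\in(0,1/2)$. Let $\mu\in[\eta,1-\eta]$ and $\sigma^2:=\mu(1-\mu)$; all estimates are uniform in $\mu$. Put $R:=L^{1/8}$ and $M:=R^2$. We work between two numbers of flips:
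$$\begin{aligned}\text{inner problem:}&\quad t_-:=\lceil\max\{R^6,B/(Rn)\}\rceil,&&t_+:=\lceil B/R^2\rceil;\\ \text{outer problem:}&\quad t_-:=\lceil R^6\rceil,&&t_+:=\min\{n,\lceil B/R^2\rceil\}.\end{aligned}$$
In both cases $\ln(t_+/t_-)\sim L$.

For a coin of bias $p$, let $\theta:=p-\mu$. Let $Y_t$ be the frequency of heads in its first $t$ flips, minus $\mu$. Given $Y_t=y$, the last flip $\xi$ is Bernoulli$(\mu+y)$, whatever $p$ is. Hence the operator
$$(K_tf)(y):=\mathrm E[f(Y_{t-1})\mid Y_t=y]=\mathrm Ef(y+\zeta),\qquad \zeta:=\frac{\mu+y-\xi}{t-1}, \tag{5}$$
does not depend on $p$. Define
$$V_t(y):=y^2-\frac{\sigma^2-3/M}{t}-\frac{ty^4}{M},\qquad r_t(y):=[V_t(y)]_+\mathbb 1\{y>0\}.$$
For integers $t_-\le s<s'\le t_+$, a *run on $(s,s']$* treats one coin as follows.

1. With probability $1-M/s$, discard it without flipping. Otherwise flip it $s$ times, and keep it with probability $s\,r_s(Y_s)/M$.
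2. For $t=s+1,\dots,s'$, if the coin is still kept, flip it once more and keep it with probability $r_t(Y_t)/(K_tr_{t-1})(Y_t)$.

Let $\mathbb 1_t$ indicate that the coin is kept after flip $t$.

**Lemma 2.** *We have $r_t\le M/(4t)$ for $t\ge t_-$, and $r_t\le K_tr_{t-1}$ for $t>t_-$. The run is therefore well defined. Moreover, $\mathrm E_p[\mathbb 1_t\mid Y_t]=r_t(Y_t)$ for all $p$ and all $s\le t\le s'$.*

Informally, a coin with $\theta>0$ survives until its sign is clear with probability about $\theta^2$. The quartic term then discards it. A coin with $\theta=0$ survives $t$ flips with probability about $\kappa\sigma^2/t$, because
$$\int_1^\infty(x^2-1)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx=\kappa. \tag{6}$$

### 4.2 An Auxiliary Estimator

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set
$$\gamma_t:=\sqrt{R/t},\qquad f_t(y):=y\,\chi(y/\gamma_t),\qquad d_t:=f_t-K_tf_{t-1}.$$
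The output of a run on $(s,s']$ is
$$Z:=\sum_{t=s+1}^{s'}\mathbb 1_t\,\frac{d_t(Y_t)}{r_t(Y_t)},$$
where terms with $\mathbb 1_t=0$ are zero.

**Lemma 3.** *Uniformly in $p$, $s$ and $s'$:*

**(I)** $\mathrm E_pZ=\mathrm E_pf_{s'}(Y_{s'})-\mathrm E_pf_s(Y_s)$;

**(II)** $(\mathrm E_pZ^2)^{1/2}\le\chi(\theta/\gamma_{s'})-\chi(\theta/\gamma_s)+o(1)$;

**(III)** *the expected number of flips is at most $\kappa\sigma^2\ln(s'/s)\,\mathbb 1\{|\theta|<\gamma_s\}+o(L)$.*

Exchanging heads and tails gives a *mirror run*, which looks for coins below $\mu$. We cut $(t_-,t_+]$ into windows, and in each window we search the side of $\mu$ that carries less mass.

**Proposition 4.** *Let $\beta:=\min\{\mathrm P[p>\mu+\gamma_{t_+}],\mathrm P[p<\mu-\gamma_{t_+}]\}$. In either problem, and without knowing $\beta$, one can estimate $\mathrm E[p-\mu]_+$ with at most $(1+o(1))B$ expected queries and mean squared error at most*
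$$\big(\kappa\sigma^2\beta(1-\beta)+o(1)\big)L/B.$$
*The same holds for $\mathrm E[\mu-p]_+$.*

The inner problem also requires a near-minimizer in (3). It can be found at negligible cost.

**Lemma 5.** *In the inner problem, suppose all biases lie in $[\eta,1-\eta]$. With $o(B)$ expected queries one can find $\hat\mu\in[\eta,1-\eta]$ such that $\|G(\hat\mu)-\min G\|_2=O(R/\sqrt B)$.*

### 4.3 Exploiting the van Trees Inequality

The lower bound rests on an inequality for arbitrary stopping rules. Let $H$ be the even function that vanishes on $[-1,1]$ and satisfies
$$H(x)=(x-1)^2+\int_1^x(x-y)^2e^{(y^2-1)/2}\,dy,\qquad x\ge1.$$
By l'Hôpital's rule,
$$H(x)\sim2e^{-1/2}e^{x^2/2}|x|^{-3}\qquad\text{as }|x|\to\infty. \tag{7}$$

**Lemma 6.** *If $W$ is a standard Brownian motion and $0<\tau<\infty$ is a stopping time, then $\mathrm E[\tau H(W_\tau/\sqrt\tau)]\le\mathrm E\tau$.*

We generate coins from a process $S_t=\vartheta t+W_t$. Fix $\mu\in(0,1)$. One flip runs $S$ until its increment leaves $(-\mu,1-\mu)$, and reports heads for an exit at the top. The bias is
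$$p(\vartheta)=\frac{1-e^{-2\vartheta\mu}}{1-e^{-2\vartheta}}=\mu+\sigma^2\vartheta+O(\vartheta^2). \tag{8}$$
By optional stopping, a flip has mean duration $(p(\vartheta)-\mu)/\vartheta=\sigma^2+O(|\vartheta|)$. Both formulas extend continuously to $\vartheta=0$.

Fix $\beta\in(0,1/2)$, and choose $a,b$ with
$$a\ge L/\sqrt B,\qquad b\le1/L,\qquad b/a=\sqrt m/L^2. \tag{9}$$
Put $k:=2\beta(1-\beta)/\ln(b/a)\sim4\beta(1-\beta)/L$. Let $\nu$ be the symmetric law of $\vartheta$ that has an atom of mass $1-2\beta$ at $0$ and satisfies
$$F(u):=\nu([-u,u])=\sqrt{(1-2\beta)^2+2k\ln(u/a)},\qquad a\le u\le b.$$
Then $F(b)=1$, and the density of $\nu$ on $a\le|\vartheta|\le b$ is $k/(2|\vartheta|F(|\vartheta|))$. On that set define $g(\vartheta):=F(|\vartheta|)/|\vartheta|$. Define also $g(0):=-k(1/a-1/b)/(1-2\beta)$. Thus
$$\int g\,d\nu=0,\qquad |g|\le1/a,\qquad \int|g|\,d\nu\le2k/a.$$
Since $g\,d\nu=\frac k2\vartheta^{-2}d\vartheta$ away from $0$, (8) gives
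$$\int[p(\vartheta)-\mu]_+\,g\,d\nu\ \sim\ \int[\mu-p(\vartheta)]_+\,g\,d\nu\ \sim\ \sigma^2\beta(1-\beta). \tag{10}$$

**Lemma 7.** *Let $\vartheta\sim\nu$ and let $(\mathcal F_t)$ be the filtration of $S$. Uniformly over stopping times $\tau$ that are almost surely positive and finite under every drift,*
$$\mathrm E\big[\mathrm E[g(\vartheta)\mid\mathcal F_\tau]^2\big]\le(1+o(1))\frac{k}{4\kappa}\,\mathrm E\tau.$$

For $|z|\le z_0:=L^{3/4}/\sqrt B$ we have $|zg|\le L^{-1/4}$. So $d\nu_z:=(1+zg)\,d\nu$ is a probability measure. Let $\Pi_z$ be the law of $p(\vartheta)$ under $\nu_z$.

**Proposition 8.** *Suppose a procedure adaptively flips coins with i.i.d. biases from $\Pi_z$, uses at most $B$ expected flips for every $|z|\le z_0$, and outputs $\hat z$. Then*
$$\sup_{|z|\le z_0}\mathrm E_z(\hat z-z)^2\ge(1-o(1))\frac{\kappa L}{\sigma^2\beta(1-\beta)B}.$$

Theorem 1 follows by embedding this family in each of the two problems.

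## 5 New Bounds for Nested Simulation of CVaR

Suppose now that the examples form an unlimited i.i.d. sequence from an unknown distribution. We also consider the usual model of nested simulation. There, one draws scenarios $X$ freely and pays one query for each conditionally independent draw of a variable $Z\in[0,1]$ given a chosen scenario.

**Theorem 9.** *As $B\to\infty$, the minimax mean squared error for each of*
$$\mathrm C_\alpha[\ell(\rho,X)],\qquad \mathrm E_{h\sim\rho}\big[\mathrm C_\alpha[\ell(h,X)]\big],\qquad \mathrm C_\alpha\big[\mathrm E[Z\mid X]\big]$$
*is asymptotic to $\dfrac{1-\alpha}{4\alpha\sqrt{2\pi e}}\cdot\dfrac{\ln B}{B}$.*

## 6 Conclusion and Future Work

The two empirical terms used in PAC-Bayesian bounds for CVaR are equally expensive to evaluate, and we have found their cost to first order.

The result is asymptotic. The level $\alpha$ is fixed, the budget is an expectation, and our $o(1)$ terms decay slowly, so we make no claim about performance at practical sample sizes. Bounds uniform in $\alpha$ would be a useful next step.

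It is also natural to seek the constants for other coherent risk measures. Appendix B shows that the two orders of averaging can then have different rates.

## A Proofs

### A.1 Proof of Lemma 2

Let $c:=\sigma^2-3/M\ge\sigma^2/2$. The first claim follows from $y^2-ty^4/M\le M/(4t)$.

For the second claim, suppose $r_t(y)>0$ and put $u:=t-1$. Then $c/t<y^2<M/t$. As $t>M^3$, this gives $1/u<y<1/M$. The variable $\zeta$ in (5) satisfies
$$\mathrm E\zeta=0,\qquad|\zeta|\le\frac1u<y,\qquad\frac{\sigma^2-1/M}{u^2}\le\mathrm E\zeta^2\le\frac1{4u^2}.$$
In particular $y+\zeta>0$, so $K_tr_{t-1}(y)\ge K_tV_{t-1}(y)$. Expanding the fourth power and using $|\zeta|\le y$,
$$u\,\mathrm E(y+\zeta)^4-ty^4\le-y^4+11uy^2\,\mathrm E\zeta^2\le-y^4+\frac{11y^2}{4u}\le\frac2{u^2}.$$
Therefore
$$K_tV_{t-1}(y)-V_t(y)\ge\mathrm E\zeta^2-\frac c{ut}-\frac2{Mu^2}\ge\frac{\sigma^2-3/M-c}{u^2}=0.$$

The last claim holds at $t=s$ by construction. Suppose it holds at $t-1$. Given $p$, flip $t$ is independent of $(\mathbb 1_{t-1},Y_{t-1})$. Hence $\mathrm E_p[\mathbb 1_{t-1}\mid Y_t]=K_tr_{t-1}(Y_t)$. Multiplying by the probability of keeping the coin gives the claim at $t$. ∎

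### A.2 Proof of Lemma 3

**(I)** Let $I_t:=[\gamma_t/2,3\gamma_t]$. If $y$ lies below $I_t$, then $f_t(y)=f_{t-1}(y+\zeta)=0$. If $y$ lies above $I_t$, then $f_t(y)=y$ and $f_{t-1}(y+\zeta)=y+\zeta$. So $d_t$ vanishes outside $I_t$. On $I_t$,
$$r_t(y)\ge y^2(1-1/R-9R/M)=y^2(1-10/R)>0. \tag{11}$$
By Lemma 2, term $t$ of $Z$ has mean $\mathrm E_pd_t(Y_t)=\mathrm E_pf_t(Y_t)-\mathrm E_pf_{t-1}(Y_{t-1})$. These means telescope.

**(II)** By Minkowski's inequality, Lemma 2 and (11),
$$\|Z\|_2\le(1+o(1))\sum_{t=s+1}^{s'}\Big\|\frac{d_t(Y_t)}{Y_t}\mathbb 1\{Y_t\in I_t\}\Big\|_2. \tag{12}$$
Since $|f_{t-1}''|\le C/\gamma_t$, Taylor's formula gives $|K_tf_{t-1}-f_{t-1}|\le C/(\gamma_tt^2)$. Hence, on $I_t$,
$$\frac{d_t(y)}y=e_t(y)+O\Big(\frac1{Rt}\Big),\qquad e_t(y):=\chi(y/\gamma_t)-\chi(y/\gamma_{t-1}).$$
With $\omega(x):=x\chi'(x)$, we have $e_t(y)=\int_{t-1}^t\omega(y/\gamma_u)\,\frac{du}{2u}$. So $0\le e_t\le C/t$, and $e_t$ is $C/(t\gamma_t)$-Lipschitz. As $\|Y_t-\theta\|_2\le t^{-1/2}$, term $t$ of (12) is at most
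$$e_t(\theta)+C/(t\sqrt R).$$
We use this bound for those $t$ with $\gamma_t/4\le\theta\le4\gamma_t$. The sum of $1/t$ over them is at most $1+\ln256$.

For every other $t$, Hoeffding's inequality gives $\mathrm P_p[Y_t\in I_t]\le e^{-R/8}$. Those terms total at most $CLe^{-R/16}=o(1)$. Finally, the nonnegative numbers $e_t(\theta)$ sum to $\chi(\theta/\gamma_{s'})-\chi(\theta/\gamma_s)$.

**(III)** The expected number of flips is $M+\sum_{t=s}^{s'-1}\mathrm E_pr_t(Y_t)$. We split the sum into three ranges.

*Range $t\theta^2\le1/M$.* This range is empty unless $|\theta|<\gamma_s$. In it, $\sqrt t\,Y_t$ has mean $o(1)$, variance $\sigma^2+o(1)$ and bounded fourth moment. By the Berry–Esseen theorem it is uniformly asymptotically normal. So (6) gives
$$t\,\mathrm E_pr_t(Y_t)\le\mathrm E_p\big[t[Y_t]_+^2-c\big]_+=\kappa\sigma^2+o(1).$$

*Range $1/M<t\theta^2\le4M$.* Since $r_t\le M/(4t)$, this range contributes $O(M\ln M)=o(L)$.

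*Range $t\theta^2>4M$.* Here $r_t\le\theta^2/16$, and $r_t(Y_t)>0$ forces $|Y_t|<|\theta|/2$. That event has probability at most $e^{-t\theta^2/2}$. This range contributes at most $1/8$. ∎

### A.3 Proof of Proposition 4

By symmetry it suffices to treat $\mathrm E[p-\mu]_+=\mathrm E\theta_+$. Expectations now include the draw of the coin.

Fix an integer $J$, and let $t_j:=\lceil t_-(t_+/t_-)^{j/J}\rceil$ for $0\le j\le J$. Define
$$D_j^\pm:=\mathrm Ef_{t_j}(\pm Y_{t_j})-\mathrm Ef_{t_{j-1}}(\pm Y_{t_{j-1}}).$$
Then
$$\mathrm E\theta_+=\mathrm Ef_{t_-}(Y_{t_-})+\sum_{j=1}^JD_j^++\mathrm E[\theta_+-f_{t_+}(Y_{t_+})]. \tag{13}$$
Call a quantity *cheap* if $o(B)$ queries estimate it with mean squared error $o(L/B)$. Recall that $L=R^8$.

**The first term of (13) is cheap.** If $t_-=\lceil R^6\rceil$, average over $\lceil B/(Rt_-)\rceil$ coins. The variance is $O(R^7/B)$. Otherwise we are in the inner problem, and we flip each of the $n$ coins $t_-$ times at cost $O(B/R)$. Since $f_t$ is $C$-Lipschitz, the variance is $O(1/(nt_-))=O(R/B)$.

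**The last term is cheap.** We have $\|\theta_+-f_{t_+}(Y_{t_+})\|_2\le3\gamma_{t_+}$. If $t_+=\lceil B/R^2\rceil$, estimate the term by zero, with squared error at most $9R^3/B$. Otherwise we are in the outer problem and $t_+=n\le B/R^2$. Then we can read $\theta$ exactly with $n$ queries. Averaging over $\lceil B/(Rn)\rceil$ coins gives variance at most $9R^2/B$.

**Each difference $D_j^+-D_j^-$ is cheap.** The function
$$\psi_t(y):=y-f_t(y)+f_t(-y)=y\big(1-\chi(|y|/\gamma_t)\big)$$
is bounded by $2\gamma_t$. Since $\mathrm EY_t$ does not depend on $t$,
$$D_j^+-D_j^-=\mathrm E\psi_{t_{j-1}}(Y_{t_{j-1}})-\mathrm E\psi_{t_j}(Y_{t_j}).$$
Averaging $\psi_t(Y_t)$ over $\lceil B/(Rt)\rceil$ coins costs $O(B/R)$ and has variance at most $4R^2/B$.

It remains to estimate the sum over $j$ of $D_j^+$ or $D_j^-$, where we may choose the sign in each window.

**Allocation with known masses.** Put
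$$u_j:=\mathrm E\chi(\theta/\gamma_{t_j}),\qquad v_j:=\mathrm E\chi(-\theta/\gamma_{t_j}),$$
$$w_j:=\min\{u_j-u_{j-1},\,v_j-v_{j-1}\},\qquad F_j:=1-u_{j-1}-v_{j-1}.$$
On $(t_{j-1},t_j]$ use runs if the first increment attains this minimum, and mirror runs otherwise. By Lemma 3, such a run on a fresh coin is unbiased for the corresponding $D_j^\pm$. Its second moment is at most $w_j+o(1)$, because $x^2\le x$ on $[0,1]$. Its expected cost is at most $(F_j+o(1))\kappa\sigma^2L/J$.

Let $\tilde w_j:=w_j+J^{-2}$, $\tilde F_j:=F_j+J^{-2}$ and $Q:=\sum_j(\tilde w_j\tilde F_j)^{1/2}$. In window $j$, average
$$N_j:=\Big\lceil\frac{JB}{\kappa\sigma^2LQ}\big(\tilde w_j/\tilde F_j\big)^{1/2}\Big\rceil$$
independent runs. The total expected cost is at most $(1+o(1))B$, and the total variance is at most
$$(1+o(1))\,\kappa\sigma^2\,\frac{Q^2}J\cdot\frac LB. \tag{14}$$

To bound $Q$, let $\beta_j:=w_1+\dots+w_j$. Then $\beta_j\le\min\{u_j,v_j\}\le\beta\le1/2$, and
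$$F_jw_j\le(1-2\beta_{j-1})w_j=\big[\beta_j(1-\beta_j)-\beta_{j-1}(1-\beta_{j-1})\big]+w_j^2.$$
The brackets are nonnegative and sum to at most $\beta(1-\beta)$. Also $\tilde w_j\tilde F_j\le F_jw_j+3J^{-2}$. By Cauchy–Schwarz,
$$Q\le\sqrt{J\beta(1-\beta)}+3,\qquad\text{so}\qquad Q^2/J\le\beta(1-\beta)+O(J^{-1/2}).$$

**Unknown masses.** First flip $\lceil R\rceil$ pilot coins $t_+$ times each, at cost $O(B/R)$. The pilot averages of $\chi(\pm Y_{t_j}/\gamma_{t_j})$ estimate $u_j$ and $v_j$ with root mean squared error $O(R^{-1/2})$. Use them to choose the sides and the $N_j$, clipping the estimates of $w_j$ and $F_j$ to $[0,1]$.

Given the pilot, the runs remain unbiased. The increment on the chosen side exceeds $w_j$ by at most a constant times the largest pilot error. The true and estimated values of $\tilde w_j$ and $\tilde F_j$ lie in $[J^{-2},2]$, where the allocation formula before rounding is Lipschitz. So the bounds on the conditional cost divided by $B$, and on the conditional variance divided by $L/B$, change by at most $C_J$ times that error. Taking expectations preserves the cost bound and (14).

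All estimates are uniform for fixed $J$. Letting $J\to\infty$ slowly enough with $m$ completes the proof. ∎

### A.4 Proof of Lemma 5

The function $G$ is convex, with right derivative $G'(\mu)=\alpha-\mathrm P[p>\mu]\in[-1,1]$. It is minimized at the $\lceil\alpha n\rceil$-th largest bias.

**A starting interval.** If $B\le n^4$, let $I_0:=[\eta,1-\eta]$.

Otherwise flip each coin $\lceil B/n^2\rceil$ times, at cost $o(B)$. Project the $\lceil\alpha n\rceil$-th largest frequency onto $[\eta,1-\eta]$, and let $I_0$ consist of the points of $[\eta,1-\eta]$ within $n^2/\sqrt B$ of it. If $\Delta$ is the largest error of a frequency, then
$$\min_{I_0}G-\min G\le[\Delta-n^2/\sqrt B]_+.$$
Hoeffding's inequality gives $\mathrm P[\Delta>u/\sqrt B]\le2ne^{-2u^2/n^2}$, so the right side has second moment $O(1/B)$.

In both cases $|I_0|\le2m^2/\sqrt B$, and it suffices to compete with $\min_{I_0}G$.

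**A slope estimate.** For an interval $A=[s,s+\gamma]$ with $\gamma\le1$, let $\psi(x):=\chi(1+(x-s)/\gamma)$ and
$$d(A):=\gamma\big(\alpha-\mathrm E\psi(p)\big)=\gamma\int_0^1G'(s+\gamma v)\chi'(1+v)\,dv.$$
Then
$$\gamma G'(s)\le d(A)\le\gamma G'(s+\gamma). \tag{15}$$
We estimate $d(A)$ by the randomization of Blanchet and Glynn (2015). Let $t:=\lceil\gamma^{-2}\rceil$. For $2^it$ flips of a coin, let $\Delta_i$ be $\psi$ of their frequency, minus the average of $\psi$ over the frequencies of the two halves. Since $|\psi''|\le C/\gamma^2$, we have $\mathrm E\Delta_i^2\le C4^{-i}$.

Draw $i\ge1$ with probability $q_i\propto2^{-3i/2}$, and add $\Delta_i/q_i$ to $\psi$ of the frequency of $t$ flips. By telescoping, the result is unbiased for $\mathrm E\psi(p)$. It has variance $O(1)$ and expected cost $O(\gamma^{-2})$. Averaging copies estimates $d(A)$ with root mean squared error at most $\varepsilon$, at expected cost $O(\varepsilon^{-2}+\gamma^{-2})$.

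**Phase 1.** Let $\varepsilon_1:=L^2/\sqrt B$. Starting from $I_0$, repeat the following steps.

1. Split the current interval into quarters $A_1,\dots,A_4$ of length $\gamma$. Stop if $\gamma\le\varepsilon_1$.
2. Estimate $d(A_2)$ and $d(A_3)$ to within $\varepsilon_1$, with failure probability $m^{-5}$, using medians of $O(L)$ estimates.
3. If the first estimate is below $-\varepsilon_1$, delete $A_1$. Otherwise, if the second exceeds $\varepsilon_1$, delete $A_4$. Otherwise stop.

There are $O(L)$ rounds, with total expected cost $O(B/L^2)$. Our final output lies in $I_0$, so failures contribute $O(Lm^{-5}\cdot m^4/B)=o(1/B)$ to the mean squared excess.

Suppose no estimate fails. By (15), the deletions preserve the minimum of $G$. Also by (15), or by $|G'|\le1$ if we stopped in step 1, the midpoint $\mu_1$ of the final interval $I_1$ satisfies
$$|G'(\mu_1)|\,|I_1|\le8\varepsilon_1.$$

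**Phase 2.** Let $\varepsilon_2:=\sqrt{R/B}$. Perform $\lceil5\ln L\rceil$ further rounds, stopping early if the interval has length at most $\varepsilon_2$. In each round, split the interval into thirds and estimate $d$ of the middle third with root mean squared error at most $\varepsilon_2$. Delete the right third if the estimate is nonnegative, and the left third otherwise.

By (15), a round raises the minimum of $G$ over the interval by at most the absolute error of its estimate. The total increase has root mean square $O(\varepsilon_2\ln L)=O(R/\sqrt B)$. The expected cost is $O(B\ln L/R)=o(B)$. The final interval satisfies $|I_2|\le\max\{\varepsilon_2,|I_1|/L^2\}$.

Let $\hat\mu$ be the point of $I_2$ nearest to $\mu_1$. It lies between $\mu_1$ and any minimizer of $G$ on $I_2$. By convexity,
$$G(\hat\mu)-\min_{I_2}G\le|G'(\mu_1)|\,|I_2|\le\max\{\varepsilon_2,8/\sqrt B\}.$$
Adding the errors proves the lemma. ∎

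### A.5 Proof of Lemma 6

Let $\mathcal LH:=\frac12H''-\frac x2H'+H$. For $x>1$ we have $H'''(x)=2e^{(x^2-1)/2}$, so
$$(\mathcal LH)''=\tfrac12(H''''-xH''')=0.$$
At $x=1+$ we have $H=H'=0$ and $H''=H'''=2$. This gives $\mathcal LH=1$ and $(\mathcal LH)'=0$ there. Hence $\mathcal LH=\mathbb 1\{|x|>1\}$ for $x\ne\pm1$.

Since $H'$ is locally Lipschitz, Itô's formula applies on $t\ge\delta>0$. It shows that the nonnegative process $tH(W_t/\sqrt t)$ has drift $(\mathcal LH)(W_t/\sqrt t)\le1$. Put $\tau_\delta:=\max\{\tau,\delta\}$. Localization and Fatou's lemma give
$$\mathrm E\big[\tau_\delta H(W_{\tau_\delta}/\sqrt{\tau_\delta})\big]\le\delta\,\mathrm EH(W_1)+\mathrm E\tau.$$
By (7), $\mathrm EH(W_1)<\infty$. Let $\delta\to0$ and apply Fatou's lemma again. ∎

### A.6 Proof of Lemma 7

In this proof a subscript on $\mathrm P$ or $\mathrm E$ denotes a fixed drift. Define
$$\Gamma_\lambda(x):=\int_{u^2\ge\lambda}e^{ux-u^2/2}|u|^{-3}\,du.$$
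Completing the square shows that $\Gamma_1(x)\sim\sqrt{2\pi}\,e^{x^2/2}|x|^{-3}$. By (7), $\Gamma_1(x)/H(x)\to1/(2\kappa)$ as $|x|\to\infty$. Moreover, $\Gamma_\lambda$ decreases to zero uniformly on compact sets as $\lambda\to\infty$. So, given $\varepsilon\in(0,1/2)$, we can fix $\lambda$ such that
$$\Gamma_{\lambda/4}\le\Big(\frac1{2\kappa}+\varepsilon\Big)H+\varepsilon\quad\text{on }\mathbb R. \tag{16}$$
Split $g(\vartheta)=g_1+g_2$, where $g_1:=g(\vartheta)\mathbb 1\{\tau\vartheta^2\ge\lambda\}$.

**The main part.** Let $\pi(\vartheta):=\mathrm P_\vartheta[\tau\vartheta^2\ge\lambda]$. Then
$$\mathrm Eg_1^2=\frac k2\int_{a\le|\vartheta|\le b}F(|\vartheta|)\,\pi(\vartheta)\,|\vartheta|^{-3}\,d\vartheta.$$
For all $u>0$ we have $F(u)^2-F(\varepsilon u)^2\le2k\ln(1/\varepsilon)$ and $F(u)\ge1-2\beta$. Since $k\to0$, it follows that $F(u)\le(1+o(1))F(\varepsilon u)$. By Fubini's theorem,
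$$\mathrm Eg_1^2\le(1+o(1))\frac k2\int\nu(d\vartheta')\int_{|\vartheta|\ge|\vartheta'|/\varepsilon}\pi(\vartheta)\,|\vartheta|^{-3}\,d\vartheta. \tag{17}$$
In the inner integral, $v:=\vartheta-\vartheta'$ satisfies $|\vartheta|/2\le|v|\le(1+\varepsilon)|\vartheta|$. Let $W_t:=S_t-\vartheta't$. On $\mathcal F_\tau$, the density of $\mathrm P_\vartheta$ with respect to $\mathrm P_{\vartheta'}$ is $e^{vW_\tau-v^2\tau/2}$. The inner integral is therefore at most
$$(1+\varepsilon)^3\,\mathrm E_{\vartheta'}\int_{\tau v^2\ge\lambda/4}e^{vW_\tau-v^2\tau/2}|v|^{-3}\,dv=(1+\varepsilon)^3\,\mathrm E_{\vartheta'}\big[\tau\,\Gamma_{\lambda/4}(W_\tau/\sqrt\tau)\big].$$
Combining this with (16), Lemma 6 and (17) gives
$$\mathrm Eg_1^2\le(1+O(\varepsilon)+o(1))\frac k{4\kappa}\,\mathrm E\tau. \tag{18}$$

**The remainder.** By Bayes' formula, $\mathrm E[g_2\mid\mathcal F_\tau]=N/D$. Here
$$D:=\int e^{\vartheta S_\tau-\vartheta^2\tau/2}\,d\nu\ge1-2\beta$$
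is the density of the mixture with respect to $\mathrm P_0$. By symmetry and the choice of $g(0)$,
$$N=k\int_a^b\Big[\cosh(\vartheta S_\tau)e^{-\vartheta^2\tau/2}\mathbb 1\{\tau\vartheta^2<\lambda\}-1\Big]\frac{d\vartheta}{\vartheta^2}.$$
Put $x:=S_\tau/\sqrt\tau$ and substitute $u=\vartheta\sqrt\tau$. Since
$$|\cosh(ux)e^{-u^2/2}-1|\le\tfrac12u^2\big(1+x^2e^{u|x|}\big),$$
we get $|N|\le C_\lambda k\sqrt\tau\,(1+x^2)e^{\sqrt\lambda|x|}$. By (7), $N^2\le C_\lambda k^2\tau(1+H(x))$. Lemma 6 and the inequality $(1-2\beta)\mathrm E_0\tau\le\mathrm E\tau$ now give
$$\mathrm E(N/D)^2=\mathrm E_0[N^2/D]\le C_{\lambda,\beta}\,k^2\,\mathrm E\tau=o(k)\,\mathrm E\tau.$$

Finally, $\|\mathrm E[g\mid\mathcal F_\tau]\|_2\le\|g_1\|_2+\|N/D\|_2$. Apply (18), let $m\to\infty$, and then let $\varepsilon\to0$. ∎

### A.7 Proof of Proposition 8

Clip $\hat z$ to $[-z_0,z_0]$. Stopping after $T$ flips changes the risk by at most $4z_0^2B/T$, and $T$ is arbitrary. So we may assume the number of flips is bounded.

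Regard the procedure's random seed as part of the transcript. Given the seed, there are finitely many transcripts, and their probabilities are positive polynomials in $z$. We apply the van Trees inequality (Gill and Levit, 1995) with prior density $z_0^{-1}\cos^2(\pi z/(2z_0))$. It states that
$$\sup_z\mathrm E_z(\hat z-z)^2\ge\Big(\sup_z\mathcal I(z)+\pi^2/z_0^2\Big)^{-1}, \tag{19}$$
where $\mathcal I(z)$ is the Fisher information of the transcript. Note that $z_0^{-2}=o(B/L)$.

Let $\Lambda_i(\vartheta)$ be the likelihood of the observed flips of coin $i$. The score of the transcript is $\sum_i\bar g_i$, where
$$\bar g_i:=\frac{\int\Lambda_i\,g\,d\nu}{\int\Lambda_i\,d\nu_z}.$$
This is the posterior mean of $g/(1+zg)$ for coin $i$. As the transcript grows, each $\bar g_i$ is a martingale starting at zero, and a flip changes only one of them. These martingales are thus orthogonal, and $\mathcal I(z)=\sum_i\mathrm E_z\bar g_i^2$.

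Condition on the seed and on the entire flip sequences of all coins other than $i$. The number $T_i$ of flips of coin $i$ is then a bounded stopping time for its own sequence. If $T_i=0$, then $\bar g_i=0$. Otherwise, let $\tau$ be the Brownian time used by these flips.

Since $d\nu_z/d\nu=1+o(1)$ uniformly, the conditional means of $\bar g_i^2$ and $T_i$ are within a factor $1+o(1)$ of their values at $z=0$. At $z=0$, Jensen's inequality and Lemma 7 bound the first by $(1+o(1))\,k\,\mathrm E\tau/(4\kappa)$. Wald's identity, applied for each drift, gives $\mathrm E\tau=(\sigma^2+o(1))\,\mathrm ET_i$.

Removing the conditioning and summing over $i$,
$$\mathcal I(z)\le(1+o(1))\frac{k\sigma^2B}{4\kappa}=(1+o(1))\frac{\sigma^2\beta(1-\beta)B}{\kappa L}.$$
Substituting this into (19) completes the proof. ∎

### A.8 Proof of Theorem 1

For the upper bounds, a budget of $(1+o(1))B$ suffices, since we may run the procedure with a slightly smaller $B$.

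**Upper bound, outer term.** Use (4) and Proposition 4 with $\mu=\alpha$. Since $\sigma^2=\alpha(1-\alpha)$ and $\beta(1-\beta)\le1/4$, the mean squared error is at most $(1+o(1))\kappa(1-\alpha)L/(4\alpha B)$.

**Upper bound, inner term.** Replace each flip by a fair bit with probability $2\eta$. This maps every bias $p$ to $\eta+(1-2\eta)p\in[\eta,1-\eta]$, and transforms $A^{\rm in}$ in the same way. Undoing the map multiplies the squared error by $(1-2\eta)^{-2}$.

For the new coins, find $\hat\mu$ by Lemma 5. Then apply Proposition 4 at $\hat\mu$, with fresh flips, to estimate $G(\hat\mu)/\alpha$. The excess $\Delta:=G(\hat\mu)-\min G$ has $\mathrm E\Delta^2=o(L/B)$. With $\gamma:=\gamma_{t_+}$,
$$-\Delta\le G(\hat\mu+\gamma)-G(\hat\mu)\le\gamma\big(\alpha-\mathrm P[p>\hat\mu+\gamma]\big),$$
$$-\Delta\le G(\hat\mu-\gamma)-G(\hat\mu)\le\gamma\big(1-\alpha-\mathrm P[p<\hat\mu-\gamma]\big).$$
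Hence $\beta\le\min\{\alpha,1-\alpha\}+\Delta/\gamma$, and so $\beta(1-\beta)\le\alpha(1-\alpha)+\Delta/\gamma$. We have $\mathrm E\Delta/\gamma=O(R^{-1/2})$ and $\sigma^2\le1/4$. The mean squared error is therefore at most
$$(1+o(1))(1-2\eta)^{-2}\,\frac{\kappa(1-\alpha)L}{4\alpha B}.$$
Let $\eta\to0$.

For both lower bounds, take $\mathcal H=\{0,1\}^n$, and let $\ell(h,x_i)$ be the $i$-th coordinate of $h$. We may assume that no pair is queried twice.

**Lower bound, inner term.** Take $\mu=1/2$ and $\beta<\min\{\alpha,1-\alpha\}$. The values $a=L/\sqrt B$ and $b=\sqrt{m/B}/L$ satisfy (9). Draw $p_1,\dots,p_n$ independently from $\Pi_z$, and let $\rho$ be the product of the Bernoulli$(p_i)$ laws. A query $(j,i)$ is then a new flip of coin $i$.

The biases lie in an interval of length $O(b)$. By (2), $A^{\rm in}$ differs from the CVaR of $\Pi_z$ by $O(b/\sqrt n)=o(B^{-1/2})$ in root mean square.

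Each side of $1/2$ has $\Pi_z$-mass $\beta+o(1)<\min\{\alpha,1-\alpha\}$. So the CVaR of $\Pi_z$ equals $\frac12+\frac1\alpha\mathrm E_z[p-\frac12]_+$. By (10), this is affine in $z$, with slope asymptotic to $\sigma^2\beta(1-\beta)/\alpha$. An evaluator thus yields an estimate of $z$. Since the worst-case error is at least the average over our random instance, Proposition 8 gives
$$\mathcal E^{\rm in}(n,B)\ge(1-o(1))\frac{\kappa\sigma^2\beta(1-\beta)L}{\alpha^2B}. \tag{20}$$
Here $\sigma^2=1/4$. Let $\beta\uparrow\min\{\alpha,1-\alpha\}$.

**Lower bound, outer term.** Take $\mu=\alpha$ and $\beta<1/2$. The values $a=L/\sqrt m$ and $b=1/L$ satisfy (9). Let $\rho$ draw $p\sim\Pi_z$ and then $n$ independent Bernoulli$(p)$ coordinates. A query $(j,i)$ is now a new flip of coin $j$.

With $\hat p$ the mean of the coordinates, $A^{\rm out}=1-\frac1\alpha\mathrm E_z[\alpha-\hat p]_+$. This is affine in $z$. Replacing $\hat p$ by $p$ changes the slope by at most
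$$\frac1{\alpha\sqrt n}\int|g|\,d\nu\le\frac{2k}{\alpha a\sqrt n}=o(1).$$
By (10) and Proposition 8, the bound (20) therefore holds for $\mathcal E^{\rm out}(n,B)$, now with $\sigma^2=\alpha(1-\alpha)$. Let $\beta\uparrow1/2$. ∎

### A.9 Proof of Theorem 9

Let $n:=\lceil B^2\rceil$. For the upper bounds, apply the evaluators of Theorem 1 to the first $n$ examples. By (2), and Minkowski's inequality for the average over $h$, each empirical term is within $O(1/B)$ of its population version in root mean square. The inner evaluator uses only conditionally independent flips of each example. It therefore applies unchanged to nested simulation.

For the lower bounds, run any population procedure on examples drawn uniformly from $x_1,\dots,x_n$. For nested simulation, take $Z=\ell(h,X)$ with a fresh $h$ at each query. This gives an evaluator for $A^{\rm in}$ or $A^{\rm out}$ with the same budget and error guarantee, and Theorem 1 applies. ∎

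## B Beyond CVaR

Consider the coherent risk measure
$$\mathrm R[Z]:=\mathrm E\max\{Z,Z'\}=\int_0^12\alpha\,\mathrm C_\alpha[Z]\,d\alpha,$$
where $Z'$ is an independent copy of $Z$.

**Proposition 10.** *With $\mathrm R$ in place of $\mathrm C_\alpha$, we have $\mathcal E^{\rm out}(n,B)=O(1/B)$, whereas $\mathcal E^{\rm in}(n,B)=\Omega(L/B)$.*

**Proof.** For a fresh $h$ and independent uniform indices $i,i'$, the variable $\max\{\ell(h,x_i),\ell(h,x_{i'})\}$ is unbiased for the outer term and costs two queries. This proves the first claim.

For the second claim, use the inner instances of Appendix A.8 with $\mu=1/2$ and $\beta=1/4$. Integrating (2) against $2\alpha\,d\alpha$ shows that the inner term is within $o(B^{-1/2})$, in root mean square, of
$$\Phi(z):=\int_0^1\big(2\bar F_z(u)-\bar F_z(u)^2\big)\,du,\qquad\bar F_z(u):=\Pi_z((u,1]).$$
The law $\Pi_z$ is symmetric about $1/2$, so
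$$\Phi'(z)=\int_{1/2}^1\big(2-4\bar F_z(u)\big)\,\partial_z\bar F_z(u)\,du.$$
On this range $\bar F_z\le1/4+o(1)$ and $\partial_z\bar F_z\ge0$. By (10), the integral of $\partial_z\bar F_z$ tends to $3/64$. Thus $\Phi'\ge3/64-o(1)$ on $[-z_0,z_0]$.

An estimate of $\Phi(z)$ can therefore be clipped and inverted to estimate $z$, losing only a constant factor. Proposition 8 completes the proof. ∎
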